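# How Small Can Observation Probabilities Be in Tensor Completion with Non-Random Missingness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many uses of tensor completion, the chance of seeing an entry depends on its value. For a logistic mechanism of this kind, Zhang, Cai, Sun and Zhang (2025) state an error bound that involves the observation probabilities only through slice averages. We give a rank-one counterexample and determine what is achievable. Let $\bar p$ and $p_0$ be lower bounds on the slice averages and on the individual probabilities of a $d\times d\times d$ tensor. We consider Gaussian data, bounded factors, entries of size $O(\log d)$, rank $d^{o(1)}$, and probabilities that are powers of $d$ with $\bar p\gg d^{-2}$. Up to a factor $d^{o(1)}$ and the trivial cap $d^3$, the minimax squared Frobenius error is $d/p_0$, so slice averages alone give no benefit. If every slice has a nondegenerate design and the rank is $o(\log d)$, the error is $d/\bar p+1/p_0$. Individual probabilities may then fall below the slice averages by a factor of $d$, and by no larger power, without changing the rate. This additive law breaks down for ranks much larger than $\log d$. The matching estimator needs no model for the missingness, but is not computationally efficient.

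## 1 Introduction

Tensor completion recovers a multiway array from a few noisy entries by exploiting low rank. In a recommender system, the entries are preferences indexed by user, item and context. People mostly rate what they like, so some regions of the tensor are observed far less often than others.

Standard guarantees under such non-uniform sampling multiply the dimension by a negative power of the smallest probability $p_0$. Zhang, Cai, Sun and Zhang (2025), henceforth ZCSZ, propose a more appealing principle. They model the observation probability as a logistic function of the entry, and allow individual probabilities to be arbitrarily small provided that every slice is observed often enough on average. Their bound corresponds to a squared Frobenius error of $d/\bar p$, up to logarithms.

In this paper, we determine how far this principle can be taken. Theorem 1 gives the following minimax rates for Gaussian data under the logistic mechanism. They hold for bounded factors, entries of size $O(\log d)$, rank at most $R=d^{o(1)}$ and $\bar p\gg d^{-2}$, up to a factor $d^{o(1)}$ and capped at $d^3$.

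| Setting | Minimax squared error |
|---|---|
| No condition on the slice designs | $d/p_0$ |
| Nondegenerate slices, $R\ll\log d$ | $d/\bar p+1/p_0$ |
| Nondegenerate slices, $R\gg\log d$ | $d/\bar p+\min(d,1/\bar p)/p_0$ |

Here a slice is nondegenerate if the regression that determines its factor row, given all other rows, is well conditioned up to a factor $d^{o(1)}$.

The lower bounds show that the guarantee of ZCSZ cannot hold as stated, for any estimator. The second row shows that much of their principle nevertheless survives, because $1/p_0$ is not multiplied by the dimension. For example, take $\bar p=d^{-3/2}$ and $p_0=d^{-5/2}$. Half of the tensor may then contain only about $\sqrt d$ observations, and the bound $d/p_0$ is vacuous. Yet the whole tensor can be estimated at essentially the rate for uniform sampling with probability $\bar p$.

The last two rows rest on a result for arbitrary unknown probabilities (Theorem 2). With nondegenerate slices, the rate is $d/\bar p+N/p_0$, where $N$ measures the number of distinct missingness profiles among the slices. The logistic mechanism forces $N=d^{o(1)}$ when $R\ll\log d$. When $R\gg\log d$, a construction from codes makes it as hard as arbitrary sampling.

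### 1.1 Related literature

One line of work controls the error through the smallest probability, including Klopp (2014), Ma and Chen (2019), Yang et al. (2021), Wang et al. (2021) and, recently, Chen et al. (2026). In these bounds a negative power of $p_0$ multiplies the dimension-dependent term. Wang et al. (2021) prove a matching lower bound over max-norm balls when the average and smallest probabilities have the same order. We study what happens when the two are polynomially separated.

A second line, closest to ours, relates the error to the geometry of the sampling pattern. Xi et al. (2024) give entrywise lower bounds through row and column sums of the probabilities. Chen, Xi and Yu (2024) obtain bounds through effective resistances for additive matrices, and through paths and cuts for rank-one matrices. Rescaling the factors across a cut, which drives our Examples 3–5, is the classical obstruction to unique rank-one completion; see Kahle et al. (2017) for tensors. Our lower bounds show how many such cuts a logistic mechanism can create. Our upper bound shows that, with nondegenerate slices, no other obstruction costs more. We are not aware of an earlier additive rate for general low rank, or of the transition at rank $\log d$.

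A third line supplies our tools. We use Assouad's method (Tsybakov, 2009), Maurey's sampling argument (Pisier, 1981), fresh batches as in Jain and Oh (2014), and selection by pairwise tests (Birgé, 2006; Baraud et al., 2017). The quantity $N$ is the sum of Shtarkov (1987). The idea that constraints on a graph of low complexity have few approximate solutions appears in work on unique games (Kolla, 2011; Arora et al., 2015).

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, $*$ for the entrywise product, $\|\cdot\|_\infty$ for the largest absolute entry of an array, and $\sigma(x)=1/(1+e^{-x})$. Positive constants $c,C$ may change between lines, and $d$ is always sufficiently large.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses open questions. All proofs are in the Supplement.

## 2 Model and Estimation

A factor array $F$ of width $r\le R$ consists of rows $u_i,v_j,w_k\in[-1,1]^r$ for $i,j,k\in[d]$. For a known scale $A\ge1$, it defines the tensor
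$$\mathcal X(F)_{ijk}=A\langle u_i,\ v_j*w_k\rangle .$$
The true tensor is $\mathcal X^*=\mathcal X(F^*)$. For $e\in[d]^3$, Gaussian data means $\mathcal Y_e\sim \mathcal N(\mathcal X_e^*,1)$, and Bernoulli data means $\mathcal Y_e\sim\mathrm{Bernoulli}(\sigma(\mathcal X^*_e))$. The mask has entries $\mathcal D_e\sim\mathrm{Bernoulli}(\mathcal P_e)$. All these variables are independent. We observe $\mathcal D$ and those $\mathcal Y_e$ with $\mathcal D_e=1$.

Each of the $3d$ slices $s$ has its own row $f_s$ of $F$. For $e\in s$, let $z_{se}=z_{se}(F)$ be the entrywise product of the other two rows, so that $\mathcal X(F)_e=A\langle f_s,z_{se}\rangle$. Put
$$n_s=\sum_{e\in s}\mathcal P_e,\qquad Q_s(e)=\mathcal P_e/n_s .$$
Identifying each slice with $[d]^2$, we regard $Q_s$ as a distribution on $[d]^2$ and define
$$N=\max_{\text{modes}}\ \sum_{x\in[d]^2}\ \max_{s\text{ in that mode}}Q_s(x).$$
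If each mode has at most $K$ distinct profiles $Q_s$, then $N\le K$.

The estimator first lists the approximate fixed points of alternating least squares. It then selects one by a test that ignores small discrepancies. Its inputs are $R$, $A$, and the numbers $\bar p,\kappa,\delta$ of Section 3. With $C_0=C_0(\delta)\ge1$ large, set
$$T=2\lceil 8/\delta\rceil,\qquad \epsilon=C_0\sqrt{\frac{\log d}{d^2\bar p}},\qquad L=\frac{800(T+1)R^{5/2}}{\kappa},\qquad t=3ARL^T\epsilon .$$

**Algorithm 1.**

1. *Split.* Draw independent $\zeta_e\sim \mathcal N(0,1)$ and independent labels $\ell_e$ uniform on $\{0,\dots,T\}$. Put $\mathcal Y^\pm=\mathcal Y\pm\zeta$, $y=\mathcal Y^+/A$, $\mathcal D^m_e=\mathcal D_e1\{\ell_e=m\}$ and $n_s^m=\sum_{e\in s}\mathcal D^m_e$.

2. *Filter.* For each width $r\le R$, let $\mathcal S_0$ be the set of all factor arrays. For $m=1,\dots,T$, let $\mathcal S_m$ consist of those $F\in\mathcal S_{m-1}$ such that, for every slice $s$,
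$$\sum_{e\in s}\mathcal D_e^m z_{se}z_{se}^\top\succeq\frac{\kappa n_s^m}{4}I,\qquad \Big\|\sum_{e\in s}\mathcal D^m_e z_{se}\big(y_e-\langle f_s,z_{se}\rangle\big)\Big\|_\infty\le\epsilon n_s^m. \tag{1}$$

3. *List.* Cover $\mathcal S_T$ by as few axis-parallel cubes of side $L^T\epsilon$ as possible, and choose a point of $\mathcal S_T$ in each. Let $\mathcal L$ contain the corresponding tensors for all widths, and the zero tensor.

4. *Select.* For $\mathcal U,\mathcal V\in\mathcal L$, define
$$S_e^{\mathcal U\mathcal V}=\operatorname{sign}(\mathcal U_e-\mathcal V_e)\,(|\mathcal U_e-\mathcal V_e|-2t)_+,\qquad \Psi(\mathcal U,\mathcal V)=\sum_e\mathcal D_eS_e^{\mathcal U\mathcal V}\Big(\mathcal Y_e^--\frac{\mathcal U_e+\mathcal V_e}2\Big).$$
Output $\hat{\mathcal X}\in\arg\min_{\mathcal V\in\mathcal L}\max_{\mathcal U\in\mathcal L}\Psi(\mathcal U,\mathcal V)$.

The sets involved are semialgebraic, so all choices can be made measurably.

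## 3 Theory

### 3.1 Minimax rates under the logistic mechanism

We use three conditions.

**Condition A.** Every slice has $n_s\ge d^2\bar p$, and every entry has $\mathcal P_e\ge p_0$.

**Condition B.** Every slice satisfies $\sum_{e\in s}Q_s(e)\,z^*_{se}z_{se}^{*\top}\succeq\kappa I$, where $z^*_{se}=z_{se}(F^*)$.

**Condition C.** We have $\mathcal P_e=\sigma(b_0+b_1\mathcal X^*_e)$ with unknown $b_0$ and $|b_1|\le40$. Moreover, $A=(\log d)/10$ and $\|\mathcal X^*\|_\infty\le A$.

The logarithmic scale in Condition C is the one at which a bounded slope produces polynomially different probabilities. The numerical constants are chosen for convenience.

Condition B is void when $\kappa=0$. It concerns one slice at a time and does not require the sampling pattern to be connected. At rank one, it holds for every $\mathcal P$ if the factor entries are bounded away from zero. It also holds for typical factors.

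**Proposition 1.** *Let $R$ be fixed, and let the rows of $F^*$ be independent draws from a fixed density on $[-R^{-1/3},R^{-1/3}]^R$ that is bounded above and away from zero. With probability $1-o(1)$, Condition B holds with $\kappa=c/\log^4d$ for all mechanisms in Condition C.*

Let $\mathfrak R=\inf_{\hat{\mathcal X}}\sup\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_F^2$, where the supremum is over all models of width at most $R$ satisfying Conditions A–C.

**Theorem 1.** *Consider Gaussian data. Let $\bar p=d^{-\alpha}$ and $p_0=d^{-\beta}$ for fixed $0<\alpha<2$ and $\alpha<\beta\le3$, and let $R=d^{o(1)}$.*

*(a) If $\kappa=0$, then $\mathfrak R=d^{o(1)}\min\{d^3,\ d/p_0\}$.*

*(b) If $R=o(\log d)$, $\kappa\le1/4$ and $\kappa=d^{-o(1)}$, then*
$$\mathfrak R=d^{o(1)}\Big(\frac d{\bar p}+\frac1{p_0}\Big).$$

*(c) If $R/\log d\to\infty$, $\kappa\le R^{-4}$ and $\kappa=d^{-o(1)}$, then*
$$\mathfrak R=d^{o(1)}\min\Big\{d^3,\ \frac d{\bar p}+\frac{\min(d,1/\bar p)}{p_0}\Big\}.$$

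*The lower bounds in (a) and (b) hold at rank one, with a constant in place of $d^{o(1)}$. In (b), if $R$ is fixed and $1/\kappa$ is at most a power of $\log d$, the upper bound holds with a power of $\log d$ in place of $d^{o(1)}$.*

In the setting of (b), the slice-average rate $d^{1+\alpha+o(1)}$ is attainable exactly when $\beta\le1+\alpha$, that is, when $p_0\ge\bar p/d$. The rate in (c) is polynomially larger than that in (b) whenever $\max(1,\alpha)<\beta<3$.

We next compare with ZCSZ in their own metric. Write a rank-one tensor as $\lambda$ times an outer product of unit vectors. Their error $\mathrm D$ is the largest of the $\ell_2$ errors of these vectors and the relative errors of $\lambda,b_0,b_1$. Their Theorem 1 assumes their Conditions 1–3 and a start within distance $1/2$ of the truth, with coordinates $O(d^{-1/2})$. It asserts that, with probability $1-o(1)$, the error of their iterates is at most a geometrically decaying term plus
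$$C\,\frac{(\psi'_{\max}+1)\sqrt{d\log d}}{(\psi''_{\min}\sqrt{\bar p}+\sqrt{\bar q})\,\lambda}. \tag{2}$$
Here $\psi$ is the cumulant function of the data, and the extrema of $|\psi'|$ and $\psi''$ are taken over the entries of $\mathcal X^*$. The numbers $\bar p$ and $\bar q$ are the smallest slice averages of $\mathcal P$ and $\mathcal P*(1-\mathcal P)$.

**Corollary 1.** *Fix $0<\alpha\le1$ and consider Bernoulli data. There are two rank-one models with the following properties.*

- *Both satisfy Conditions 1–3 of ZCSZ with $\bar p\asymp\bar q\asymp d^{-\alpha}$, and all coordinates of their unit factors have magnitude $(1+o(1))d^{-1/2}$.*
- *They are at $\mathrm D$-distance $o(1)$ from each other, and (2) is $O(d^{\alpha/2-1}\sqrt{\log d})$.*
- *Every estimator has $\mathrm D\ge c/\log d$ with probability at least $1/7$ under one of them.*

*Hence Theorem 1 of ZCSZ does not hold as stated. The same is true for Gaussian data if their sub-Gaussian condition is applied to the centered entries.*

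### 3.2 Arbitrary observation probabilities

We now drop the logistic model.

**Theorem 2.** *Consider Gaussian data and an arbitrary unknown $\mathcal P$.*

*(a) Suppose Conditions A and B hold with $0<\kappa\le1$ and $\bar p\ge d^{\delta-2}$ for a fixed $\delta\in(0,2]$. Put $M=2AR/\kappa$. For some $C=C(\delta)$, Algorithm 1 satisfies*
$$\mathbb E\|\hat{\mathcal X}-\mathcal X^*\|_F^2\le M^C\Big(\frac{d\log d}{\bar p}+\frac{N\log^3d}{p_0}\Big).$$

*(b) Let $p_0\le\bar p$, and let $K$ be an integer with $2\le K\le\min\{d,1/(2\bar p)\}$. Over rank-one models with $N\le K$ that satisfy Conditions A and B with $\kappa=1/4$, the minimax risk is at least $c\min\{d^3,\ d/\bar p+K/p_0\}$.*

The logistic mechanism enters our upper bounds only through the following estimate.

**Proposition 2.** *Under Condition A, $N\le\min(d,1/\bar p)$. Under Condition C,*
$$N\le\{e^2(1+8R^{-1}\log d)\}^R,$$
*which is $d^{o(1)}$ when $R=o(\log d)$.*

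### 3.3 Key technical challenges

Slice averages miss two things. First, the frequently observed entries of a slice may be those with $z_{se}=0$, which carry no information about $f_s$. Condition B excludes this. Second, even if each row is well determined given the others, many rows may move together without changing any frequently observed entry.

The main task is to show that such joint movements have entropy about $N$, although there are order $dR$ parameters. This must be done globally, without a spectral gap or a unique decomposition. We use the fact that a solution of (1) is determined by slice-wise moments of its own factors. The population moments have small entropy. The sample moments cannot be controlled uniformly, since a slice may hold only $d^\delta$ observations. However, any one candidate has few slices with large fluctuations, and recording these slices is much cheaper than recording the candidate. Each fresh batch therefore reduces the entropy, and a bounded number of batches suffices.

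The final selection raises another difficulty. Small approximation errors on frequently observed entries could outweigh large errors on rarely observed ones. The threshold in Step 4 prevents this without inverse probability weights.

## 4 Discussion

For rank $o(\log d)$, the slice-average rate is attainable under two additional requirements: nondegenerate slices and $p_0\ge\bar p/d$. Theorem 1 shows that neither can be dropped.

Several questions remain. We do not determine the exponent when $R\asymp\log d$, or the exact logarithmic factors at fixed rank. Our lower bounds cover Gaussian and Bernoulli data, while our upper bounds cover only Gaussian data. Finally, Algorithm 1 is an exhaustive search, and it would be useful to know when the additive rate can be reached in polynomial time.

## Supplement

### S1 Lower bounds

Write $|\omega-\omega'|$ for the Hamming distance.

**Lemma 1.** *Consider Gaussian or Bernoulli data, and let $V,q>0$. Suppose that for every $0<\tau\le1/(4A)$ there are models $(\mathcal X^\omega,\mathcal P^\omega)$, $\omega\in\{0,1\}^J$, such that:*

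1. *$\|\mathcal X^\omega-\mathcal X^{\omega'}\|_F^2\ge cA^2\tau^2V|\omega-\omega'|$, and this squared distance is at most $CA^2\tau^2V$ when $|\omega-\omega'|=1$;*
2. *$\mathcal P^\omega$ is either independent of $\omega$, or logistic with common parameters and $|b_1|\le40$;*
3. *$\mathcal P_e^\omega\le q$ whenever $\mathcal X_e^\omega$ depends on $\omega$.*

*Then, for a suitable $\tau$, every estimator has squared error at least $cJ\min(V,1/q)$ with probability at least $1/7$ under some $\omega$.*

*Proof.* Suppose an entry changes from $x$ to $x'$. Since $\sigma'\le\sigma$, its mask variable contributes at most $qb_1^2(x-x')^2/2$ to the Kullback–Leibler divergence. Its value contributes at most $q(x-x')^2/2$. Take $\tau=c'A^{-1}\min\{1,(qV)^{-1/2}\}$ with $c'$ small. Neighboring models then have divergence at most $1/2$, and hence total variation distance at most $1/2$.

Draw $\omega$ uniformly, and let $\mathcal X^{\hat\omega}$ be the member closest to the estimate. Each bit of $\hat\omega$ is wrong with probability at least $1/4$. Since $|\hat\omega-\omega|\le J$, we have $|\hat\omega-\omega|\ge J/8$ with probability at least $1/7$. Finally, $\|\hat{\mathcal X}-\mathcal X^\omega\|_F\ge\frac12\|\mathcal X^{\hat\omega}-\mathcal X^\omega\|_F$. ∎

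We repeatedly use that $\log\sigma$ is 1-Lipschitz.

**Example 1 (uniform sampling).** Take $\mathcal P\equiv\bar p$, $u_i=1-\tau\omega_i$ and $v_j=w_k=1$. Then $N=1$ and Condition B holds with $\kappa=1/4$. Lemma 1 with $J=d$, $V=d^2$ and $q=\bar p$ gives the standard bound $c\min(d^3,d/\bar p)$.

**Example 2 (degenerate slices).** Let $J=\lfloor d/2\rfloor$ and
$$u_i=-(1-\tau\omega_i)1\{i\le J\},\qquad v_j=1\{j\le J\},\qquad w_k=1\{k\le J\}.$$
Define $b_0,b_1$ by $\sigma(b_0)=2\bar p$ and $\sigma(b_0-b_1A)=p_0$, so that $b_1\to10(\beta-\alpha)$. At least three quarters of every slice is zero, so Conditions A and C hold. The entries that vary lie in $[-A,-A+1]$. Lemma 1 with $V=d^2$ and $q=e^{40}p_0$ gives the bound $c\min(d^3,d/p_0)$.

**Rescaling by groups.** The remaining examples share one construction. Start from a factor array with tensor $A\mathcal Z$, and divide the indices of each of the first two modes into $K\ge2$ groups. Put $J=\lfloor K/2\rfloor$ and set $\omega_a=0$ for $a>J$. Multiply $u_i$ by $1-\tau\omega_a$ when $i$ is in group $a$. Multiply $v_j$ by $1-\tau+\tau\omega_{a'}$ when $j$ is in group $a'$.

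Each diagonal block $(a,a)$ is multiplied by $1-\tau$, whatever $\omega$ is. If $\omega_a\ne\omega'_a$ and $a'>J$, the multipliers of block $(a,a')$ differ by $\tau(1-\tau)$. Changing one bit changes at most $2K$ multipliers, each by at most $\tau$. Thus, if $\sum\mathcal Z_e^2\asymp V/K$ on every off-diagonal block, hypothesis 1 of Lemma 1 holds.

**Example 3 (two groups).** Let $K=2$, with groups $\{i\le d/2\}$ and $\{i>d/2\}$. Start from $u_i=v_i=1$ on the first group, $u_i=v_i=-1$ on the second, and $w_k=1$. Define $b_0,b_1$ by
$$\sigma(b_0+b_1A(1-\tau))=3\bar p,\qquad \sigma(b_0-b_1A)=p_0 .$$
Then $b_1\to5(\beta-\alpha)$ and $b_0\sim-\frac12(\alpha+\beta)\log d$.

Diagonal blocks fill at least a third of every slice, and $|z_{se}|\ge(1-\tau)^2\ge1/2$. So Conditions A–C hold with $\kappa=1/4$. Off-diagonal entries lie in $[-A,-A+1]$. Lemma 1 with $J=1$, $V=d^3$ and $q=e^{40}p_0$ gives the bound $c/p_0$, since $\beta\le3$.

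**Example 4 (many groups, arbitrary probabilities).** Start from rank-one factors equal to 1, with $K$ groups of sizes as equal as possible. Set $\mathcal P=2K\bar p$ on diagonal blocks and $\mathcal P=p_0$ elsewhere. Conditions A and B hold with $\kappa=1/4$, and $N\le K$. Lemma 1 with $V=d^3/K$ and $q=p_0$ gives $c\min(d^3,K/p_0)$. Together with Example 1, this proves **Theorem 2(b)**.

**Example 5 (many groups, logistic probabilities).** Assume the setting of Theorem 1(c). Let $r$ be the largest power of two not exceeding $R$, and let $K=\lfloor d^{\min(\alpha,1)}/r^2\rfloor$.

*The factors.* Let $\mathcal H\subset\{\pm1\}^r$ be the rows of the Sylvester–Hadamard matrix. They are orthogonal and form a group under $*$. Choose $g_1,\dots,g_K\in\{\pm1\}^r$ with
$$|\langle g_a*g_{a'},h\rangle|\le\sqrt{8r\log d}\qquad\text{for all }a\ne a',\ h\in\mathcal H .$$
Such vectors exist, because by Hoeffding's inequality random ones fail with probability at most $2K^2rd^{-4}<1$. For $x\in[r]$, let $\phi_x$ be the all-ones vector with coordinate $x$ negated.

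Give each index of the first two modes a type in $[K]\times\mathcal H\times[r]$, and each index of the third mode a type in $\mathcal H\times[r]$. Since $Kr^2\le d$, we can give every type between half and twice its equal share of indices. For types $(a,h,x)$, $(a',h',x')$ and $(h'',x'')$, take
$$u_i=r^{-1}g_a*h*\phi_x,\qquad v_j=g_{a'}*h'*\phi_{x'},\qquad w_k=h''*\phi_{x''}.$$
Then rescale by groups, where the group is the first coordinate of the type.

*Conditions A and C.* Clearly $\|\mathcal Z\|_\infty\le1$. Call an entry heavy if $a=a'$ and $h*h'*h''=\mathbf 1$. Heavy entries fill at least a fraction $1/(4Kr)$ of every slice. The three sign flips change $\mathcal Z_e$ by at most $6/r$. Hence $\mathcal Z_e\ge1-6/r$ on heavy entries, while on all others
$$|\mathcal Z_e|\le\eta:=\sqrt{8r^{-1}\log d}+6/r=o(1).$$
Define $b_0,b_1$ by
$$\sigma(b_0-b_1A\eta)=p_0,\qquad \sigma\big(b_0+b_1A(1-\tau)(1-6/r)\big)=4Kr\bar p .$$
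As $p_0<4Kr\bar p\le4/r$, we have $0<b_1\le30+o(1)$. So Conditions A and C hold. Entries that are not heavy have probability at most $q=e^{80A\eta}p_0=d^{o(1)}p_0$.

*Condition B.* Fix a slice $s$ and draw $e$ from $Q_s$. Condition on all type coordinates of $e$ except the flip position of one of its two free indices. Changing that position changes $\mathcal X_e$ by at most $4A/r=o(1)$, so each position $x$ has conditional probability at least $c/r$. Also $z_{se}=\gamma\, g*\phi_x$, where the sign vector $g$ and the scalar $\gamma\ge1/(2r)$ are fixed by the conditioning. Since
$$\frac1r\sum_x\phi_x\phi_x^\top=\Big(1-\frac4r\Big)\mathbf 1\mathbf 1^\top+\frac4rI\succeq\frac4rI,$$
Condition B holds with constant $cr^{-3}\ge R^{-4}$.

*The bound.* By Parseval's identity, the average of $\mathcal Z_e^2$ over $h''\in\mathcal H$ is $1/r$. Lemma 1 therefore applies with $V=d^3/(Kr)$ and gives
$$c\min\{d^3/r,\ K/q\}=d^{-o(1)}\min\{d^3,\ \min(d,1/\bar p)/p_0\}.$$

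**Proof of Corollary 1.** Use Example 3 with $\beta=3$. Since $\tau=o(1)$, the unit factors have coordinates of magnitude $(1+o(1))d^{-1/2}$, and the two models are at distance $o(1)$. Either model is therefore an admissible starting point for both.

Condition 1 of ZCSZ asks for sub-Gaussian entries, a unique decomposition and coordinates $O(d^{-1/2})$, and these hold. Their Conditions 2 and 3 follow from $b_1\asymp1$, $|b_0|\asymp\lambda d^{-3/2}$ and
$$\bar p\gg\frac{(\psi''_{\max})^2\log^4d}{(\psi''_{\min})^2d^{3/2}},\qquad \min\{(\psi''_{\min})^2\bar p,\bar q\}\gg\frac{\{(\psi'_{\max})^2+1\}^2d\log d}{\lambda^2},\qquad \lambda\sqrt{\bar p}\gg\frac{\psi''_{\max}d^{3/4}\log^2d}{(\psi''_{\min})^2}.$$
In our example, for both data types,
$$\lambda\asymp d^{3/2}\log d,\quad \bar p\asymp\bar q\asymp d^{-\alpha},\quad \psi'_{\max}\le\log d,\quad cd^{-1/10}\le\psi''_{\min}\le\psi''_{\max}\le1 .$$
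These relations give all the requirements when $\alpha\le1$, and also the stated order of (2).

For rank-one tensors with unit factors, the triangle inequality gives $\|\hat{\mathcal X}-\mathcal X^*\|_F\le4\lambda\mathrm D$. The lower bound $cd^3$ of Example 3 thus implies $\mathrm D\ge c/\log d$. This applies to every iterate of an algorithm run from the common starting point. ∎

### S2 Proof of Theorem 2(a)

Constants in this section may depend on $\delta$. The squared error never exceeds $M^2d^3$, so the theorem is trivial if $M>d^{\delta/20}$. Put $\Lambda=d^{\delta/4}$. We may then use
$$M\le\Lambda^{1/5},\qquad n_s\ge\Lambda^4,\qquad \epsilon\ge1/d .$$

**Lemma 2.** *Fix a mode, weights $0\le Q'_s\le Q_s$ for its $d$ slices, and $0<\eta\le1$. There is a subset of $\mathbb R^d$ with log-cardinality at most $CN\eta^{-2}\log^2d$ that approximates $\big(\sum_xQ'_s(x)g(x)\big)_s$ within $\eta$ in $\|\cdot\|_\infty$ for every $g:[d]^2\to[-1,1]$.*

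*Proof.* Let $\nu$ be the distribution proportional to $\max_sQ_s$, so that $Q'_s\le N\nu$. Draw $x\sim\nu$, and then a random sign $\varsigma$ with conditional mean $g(x)$. The variable $\varsigma Q_s'(x)/\nu(x)$ has mean $\sum_xQ'_s(x)g(x)$. Its absolute value and its second moment are at most $N$.

Average $k=\lceil4N\eta^{-2}\log(4d)\rceil$ independent copies. By Bernstein's inequality, all $d$ averages are within $\eta$ of their means with probability at least $1/2$. The vector of averages lies in a set of size at most $(2d^2)^k$ that does not depend on $g$. ∎

**Lemma 3.** *With probability $1-O(d^{-10})$, the list $\mathcal L$ contains a tensor within $t$ of $\mathcal X^*$ in $\|\cdot\|_\infty$, and $\log|\mathcal L|\le M^CN\log^3d$.*

*Proof.* **Step 1: the truth survives.** Write $y_e=\mathcal X^*_e/A+\xi_e$, where $\xi_e$ is centered Gaussian with variance at most 2. Let $\mathcal E$ be the event that, for all $s$ and $1\le m\le T$, the array $F^*$ satisfies (1) and
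$$\frac{n_s}{2(T+1)}\le n_s^m\le\frac{2n_s}{T+1},\qquad \sum_{e\in s}\mathcal D^m_e|\xi_e|\le2n_s^m .$$

The displayed bounds fail with probability $O(e^{-cn_s})$, by Chernoff's inequality and Gaussian concentration. By Bernstein's inequality, each entry of the Gram matrix of $F^*$ in (1) is within $\kappa n_s/(2R(T+1))$ of its mean, except with probability $2e^{-c\kappa^2n_s/R^2}$. Its least eigenvalue is then at least $\kappa n_s/(2(T+1))\ge\kappa n_s^m/4$. Given the mask and labels, each coordinate of the second sum in (1), evaluated at $F^*$, is centered Gaussian with variance at most $2n_s^m$.

Hence $\mathbb P(\mathcal E)\ge1-d^{-10}$ for $C_0$ large. Since $\|\mathcal X(F)-\mathcal X(F')\|_\infty\le3AR\|F-F'\|_\infty$, the first claim holds on $\mathcal E$.

**Step 2: moments determine rows.** Condition on the labels, which makes the batches independent. Fix a width, not necessarily that of $F^*$, and a batch $m$. Put $Q'_s(e)=Q_s(e)1\{\ell_e=m\}$ and define
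$$\Gamma_s(F)=\frac1{n_s}\sum_{e\in s}\mathcal D_e^m\big(z_{se}z_{se}^\top,\ z_{se}y_e\big),\qquad \bar\Gamma_s(F)=\sum_{e\in s}Q_s'(e)\big(z_{se}z_{se}^\top,\ z_{se}z_{se}^{*\top}f_s^*\big).$$
Then $W_s=\Gamma_s-\bar\Gamma_s$ is centered. As functions of $F$, the entries of $z_{se}$ are 2-Lipschitz and those of $z_{se}z_{se}^\top$ are 4-Lipschitz. On $\mathcal E$ we have $\sum_{e\in s}\mathcal D_e^m|y_e|\le(R+2)n_s$, and so
$$\|W_s(F)-W_s(F')\|_\infty\le10R\|F-F'\|_\infty. \tag{3}$$

Let $F,F'\in\mathcal S_m$, and write $\Gamma_s(F)=(G,h)$ and $\Gamma_s(F')=(G',h')$. On $\mathcal E$, condition (1) gives $G\succeq\kappa I/(8(T+1))$, $\|h-Gf_s\|_\infty\le\epsilon$ and $\|h'-G'f'_s\|_\infty\le\epsilon$. Hence
$$\|G(f_s-f_s')\|_\infty\le\|h-h'\|_\infty+R\|G-G'\|_\infty+2\epsilon .$$
With $L_0=16(T+1)R^{3/2}/\kappa$, it follows that
$$\|f_s-f'_s\|_\infty\le L_0\big(\|\Gamma_s(F)-\Gamma_s(F')\|_\infty+\epsilon\big). \tag{4}$$

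**Step 3: few slices fluctuate.** Let $H_m(\rho)$ be the logarithm of the least number of cubes of side $\rho$ that cover $\mathcal S_m$, taken to be 0 if $\mathcal S_m$ is empty. Fix $\rho\ge\epsilon$. Using minimal covers, assign to each $F\in\mathcal S_{m-1}$ representatives $\pi F,\Pi F\in\mathcal S_{m-1}$ within distances $\rho$ and $\Lambda\rho$, respectively. There are at most $e^{2H_{m-1}(\rho)}$ pairs $(\pi F,\Pi F)$. They depend only on earlier batches, on which we now condition.

Call a slice bad for a pair if $\|W_s(\pi F)-W_s(\Pi F)\|_\infty>\rho$. Each coordinate of this difference has the form
$$n_s^{-1}\sum_{e\in s}\big(\mathcal D^m_eU_e-\mathbb E\,\mathcal D^m_eU_e\big).$$
Here the $U_e$ are independent Gaussian variables, possibly constant, and independent of the mask. Their absolute means and standard deviations are at most $b=8R\Lambda\rho$.

For $|\theta|\le1/(2b)$, the inequality $e^x-1\le x+x^2$ on $[-1,1]$ shows that each summand has log moment generating function at most $3\mathcal P_e\theta^2b^2$. Taking $\theta=\pm\rho/(6b^2)$, we find that a slice is bad with probability at most
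$$4R^2\exp\Big(-\frac{n_s}{768R^2\Lambda^2}\Big)\le d^{-1}e^{-\Lambda^{3/2}} .$$

Slices of one mode are independent. So the probability that some mode has at least $k$ bad slices is at most $3e^{-k\Lambda^{3/2}}$. Take $k=\lceil2\Lambda^{-3/2}H_{m-1}(\rho)\rceil+1$. With probability at least $1-3e^{-\Lambda^{3/2}}$, every pair has at most $3k$ bad slices. We work on this event and on $\mathcal E$.

Classify each $F\in\mathcal S_m$ by three items:

- its coarse representative $\Pi F$;
- the set of bad slices of $(\pi F,\Pi F)$;
- for each bad slice $s$, the cell containing $f_s$ in a fixed grid of side $\rho$.

The logarithm of the number of classes is at most
$$H_{m-1}(\Lambda\rho)+CkR\log d\ \le\ H_{m-1}(\Lambda\rho)+\Lambda^{-1}H_{m-1}(\rho)+CR\log d. \tag{5}$$
Let $F,F'$ be in one class. On a bad slice, their rows differ by at most $\rho$. On any other slice, (3) gives $\|W_s(F)-W_s(F')\|_\infty\le22R\rho$. By (4),
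$$\|F-F'\|_\infty\le L_0\max_s\|\bar\Gamma_s(F)-\bar\Gamma_s(F')\|_\infty+23RL_0\rho. \tag{6}$$

**Step 4: halving the diameter.** Consider a subset of one class with diameter $\Delta>0$, and fix a point $F^0$ in it. Within a mode, $z_{se}$ depends only on the position of $e$ in $[d]^2$. Therefore, for $F$ in the subset, the entries of
$$z(F)z(F)^\top-z(F^0)z(F^0)^\top\qquad\text{and}\qquad \big(z(F)-z(F^0)\big)z^{*\top}$$
give at most $6R^2$ functions on $[d]^2$ over the three modes, each bounded by $4\Delta$.

Divide these functions by $4\Delta$ and apply Lemma 2 with $\eta=1/(16RL_0)$. Grouping arrays with the same approximating vectors splits the subset into at most $\exp(M^CN\log^2d)$ parts. Since $\|f_s^*\|_1\le R$, within a part
$$\max_s\|\bar\Gamma_s(F)-\bar\Gamma_s(F')\|_\infty\le8R\Delta\eta=\Delta/(2L_0).$$
By (6), each part has diameter at most $\Delta/2+23RL_0\rho$.

Start from $\Delta\le2$ and repeat this $\lceil\log_2(2d)\rceil$ times. The final parts have diameter at most $\rho+46RL_0\rho\le L\rho$, so each lies in a cube of that side. Together with (5), this gives
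$$H_m(L\rho)\le H_{m-1}(\Lambda\rho)+\Lambda^{-1}H_{m-1}(\rho)+B,\qquad B=M^CN\log^3d. \tag{7}$$

**Step 5: solving the recursion.** Put $h_m(j)=H_m(L^m\Lambda^j\epsilon)$ for integers $j\ge0$. Since $\Lambda^{T/2}\ge d^2$, we have $h_m(j)=0$ for $j\ge T/2$. So (7) is needed for only $O(RT^2)$ choices of width, batch and scale. With probability $1-O(d^{-10})$, for all widths, $m$ and $j$,
$$h_m(j)\le h_{m-1}(j+1)+\Lambda^{-1}h_{m-1}(j)+B .$$
Also $h_0(j)\le3dR\log(3d)\le d^2$, and hence $h_0(j)\le\Lambda^{T-j}$ for every $j$. Induction on $m$ gives
$$h_m(j)\le2^m\Lambda^{T-j-m}+(2^m-1)B .$$
Thus $h_T(0)\le2^T(1+B)$. Pooling the $R$ widths completes the proof. ∎

**Lemma 4.** *Let $\mathcal L$ be a fixed finite list of tensors with entries bounded by $AR$, containing some $\mathcal X^\circ$ with $\|\mathcal X^\circ-\mathcal X^*\|_\infty\le t$. Suppose the $\mathcal D_e$ are independent with means at least $q$, and $\mathcal Y^--\mathcal X^*$ has independent $\mathcal N(0,2)$ entries, independent of $\mathcal D$. Put $x=\log|\mathcal L|+10\log d$. With probability at least $1-2d^{-10}$, Step 4 of Algorithm 1 gives*
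$$\|\hat{\mathcal X}-\mathcal X^*\|_F^2\le18t^2d^3+CA^2R^2x/q .$$

*Proof.* For $\mathcal V\in\mathcal L$, write $S=S^{\mathcal X^\circ\mathcal V}$ and $B_{\mathcal V}=\sum_e\mathcal D_eS_e^2$. Entry by entry,
$$S_e\Big(\mathcal X_e^*-\frac{\mathcal X_e^\circ+\mathcal V_e}2\Big)\ge|S_e|\Big(\frac{|\mathcal X_e^\circ-\mathcal V_e|}2-t\Big)=\frac{S_e^2}2 .$$
Given $\mathcal D$, the statistic $\Psi(\mathcal X^\circ,\mathcal V)$ is therefore Gaussian with mean at least $B_{\mathcal V}/2$ and variance $2B_{\mathcal V}$. Except with probability $|\mathcal L|e^{-x}$,
$$\Psi(\mathcal X^\circ,\mathcal V)\ge B_{\mathcal V}/4-4x\qquad\text{for all }\mathcal V\in\mathcal L.$$
Since $\Psi$ is antisymmetric, $\max_{\mathcal U}\Psi(\mathcal U,\mathcal X^\circ)\le4x$. The definition of $\hat{\mathcal X}$ then gives $\Psi(\mathcal X^\circ,\hat{\mathcal X})\le4x$, and so $B_{\hat{\mathcal X}}\le32x$.

Next put $b=2AR$, so that $|S_e|\le b$. As $1-e^{-a}\ge a/2$ on $[0,1]$,
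$$\mathbb E\exp(-B_{\mathcal V}/b^2)\le\exp\{-q\|S\|_F^2/(2b^2)\}.$$
By Markov's inequality, $B_{\mathcal V}\ge q\|S\|_F^2/2-b^2x$ for all $\mathcal V$, except with probability $|\mathcal L|e^{-x}$. Take $\mathcal V=\hat{\mathcal X}$ and use $|\hat{\mathcal X}_e-\mathcal X_e^*|\le|S_e|+3t$. ∎

**Completion of the proof.** Condition only on $\mathcal D^1,\dots,\mathcal D^T$ and $\mathcal Y^+$, which determine $\mathcal L$. The variables $\mathcal D_e$ remain independent. Each equals 1 if $e$ was observed in one of these batches, and otherwise has conditional mean at least $\mathcal P_e/(T+1)$. The tensor $\mathcal Y^-$ is independent of $\mathcal Y^+$, the mask and the labels.

On the event of Lemma 3, apply Lemma 4 with $q=p_0/(T+1)$. Since $t^2d^3\le M^Cd\log d/\bar p$, this gives the stated bound. The exceptional events contribute $O(M^2d^{-7})$ to the risk. ∎

### S3 Remaining proofs

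**Proof of Proposition 1.** Divide the cube into $\lceil\log d\rceil^R$ equal cells. Conditional on a cell, the density is at least a constant times the uniform density on that cell. Its second moment matrix is therefore at least $c(\log d)^{-2}I$. With probability $1-o(1)$, each cell contains at least $cd/\log^Rd$ rows of each mode. By Hoeffding's inequality, all their empirical second moment matrices then satisfy the same bound with a smaller $c$.

Fix a slice and one cell for each of the other two modes. Over the corresponding entries, the unweighted average of $z^*_{se}z_{se}^{*\top}$ is the entrywise product of two such matrices. By the Schur product theorem, it is at least $c^2(\log d)^{-4}I$. On these entries $b_1\mathcal X^*_e$ varies by $O(1)$, so $\mathcal P_e$ varies by a bounded factor. Summing over the pairs of cells gives Condition B. ∎

**Proof of Proposition 2.** Bounding the maximum over slices by their sum gives $N\le d$. The bound $Q_s(x)\le1/(d^2\bar p)$ gives $N\le1/\bar p$.

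Under Condition C, the slices of $b_1\mathcal X^*$ in one mode lie in a subspace of dimension at most $R$ and have sup norm at most $4\log d$. By volume comparison, a maximal $R$-separated subset of them has at most $(1+8R^{-1}\log d)^R$ members. Every slice $s$ is within $R$ of some member $s'$. Since $\log\sigma$ is 1-Lipschitz, $Q_s\le e^{2R}Q_{s'}$. Summing over the members proves the bound. ∎

**Proof of Theorem 1.** The lower bounds follow from Example 2 for (a), from Examples 1 and 3 for (b), and from Examples 1 and 5 for (c).

For the upper bounds, the zero estimator has risk at most $A^2d^3$. In (a), apply Lemma 4 with $q=p_0$ and $t=3ARd^{-2}$ to the list of all factor arrays on a grid of spacing $d^{-2}$. This gives risk at most $CA^2R^3d\log d/p_0$.

In (b) and (c), apply Theorem 2(a) with $\delta=2-\alpha$. Here $M=d^{o(1)}$, and Proposition 2 gives $N=d^{o(1)}$ in (b) and $N\le\min(d,1/\bar p)$ in (c). If $R$ is fixed and $1/\kappa$ is at most a power of $\log d$, then $M$ and $N$ are also bounded by powers of $\log d$. ∎
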